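# INDEPENDENCE STRUCTURES WHOSE SMOOTH POSITIVE DENSITIES ARE ALL GAUSSIAN COPULAS

Claude

*Autonomous unpublished manuscript*

Conditional independence is commonly regarded as a constraint that leaves the form of a distribution free. We show that it can fix the whole distribution. We give explicit linear Gaussian triangular systems, with coefficients $0,1,-1$ and unit residual variances. For all sufficiently large systems of this type, we find every positive density that satisfies the same independence statements. Apart from noise private to each variable, such a density describes finitely many independent copies of the given system. For real variables with a positive, continuously differentiable density, only mutual independence and one Gaussian copula remain, up to reversals of scales. No linearity, moment condition or functional dependence is assumed, and the conclusion covers every variable that occurs in a statement. In the same smooth setting, the family of all nonsingular Gaussian copulas of a given dimension is a margin of a model that is defined by independences and one dependence and that contains only Gaussian copulas.

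*AMS subject classifications:* Primary 62H05; secondary 62E10, 62H22.

*Keywords and phrases:* Characterization of the normal distribution, Conditioning, Gaussian copula, Independence structure, Marginalising, Path cancellation, Triangular system.

## 1. Introduction.

The independence structure of a random vector is the set of all statements $a\perp\!\!\!\perp b\mid c$ that it satisfies. For structures given by graphs, linear systems are a guide to distributions of any form. Wermuth (2011) obtains the summary graph from a parent graph by operations modelled on those for linear equations. The independences it shows hold, after marginalising and conditioning, for every density generated over the parent graph. Also, the structure of each parent graph is attained exactly both by Gaussian and by positive discrete distributions (Meek, 1995).

A particular linear system can have more independences than its graph implies, because the contributions of several paths may cancel; see Wermuth and Cox (1998). We ask how much of the linear Gaussian form such cancellations can retain. They can retain all of it.

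Let $P$ index the points of the projective space of $\mathbb F_3^r$, and let $W_{ij}\in\{-1,0,1\}$ be the scalar product modulo 3 of vectors representing $i$ and $j$. The *ternary system* $T_r$ is

$$Y_j=\sum_{i\in P}W_{ij}X_i+\varepsilon_j,\qquad j\in P,\tag{1.1}$$

where all $X_i$ and $\varepsilon_j$ are independent and standard Gaussian.

Let $r$ be sufficiently large. Suppose that variables $X_i,Y_j$, with values in any standard Borel spaces, have a positive density and satisfy the independence statements of (1.1). Theorem 1 gives an integer $d\ge0$ and $\mathbb R^d$-valued functions $\xi_i(X_i)$, $\eta_j(Y_j)$ that form $d$ independent copies of (1.1) and carry all of the dependence. For real variables with a positive, continuously differentiable density, either all variables are independent or monotone changes of scale turn them into (1.1).

Two features of this result matter. First, the covariance matrix of (1.1) is positive definite, so no independence statement conceals an equation between variables. Second, no auxiliary variable is left unconstrained. To constrain a few variables one adds others, and these would then need further variables of their own. The symmetry of (1.1) ends this regress: each variable is constrained with the help of the others, under many different conditioning sets.

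Section 2 turns independence statements into inequalities between conditional expectations. In Section 3, these inequalities make the dependence among four variables Gaussian. In Section 4, that configuration is obtained from $T_r$, at every position needed, by marginalising and conditioning. Section 5 joins the local conclusions to prove Theorem 1. It also gives Theorem 2, which for smooth positive densities replaces the single Gaussian distribution by the whole Gaussian family. Section 6 discusses limitations.

The classical characterizations of normality by independence, from Kac (1939) and Bernstein (1941) to Courtade (2024), start from linear forms of random variables. Here linearity is part of the conclusion. Gaussian independence structures on four variables were classified by Šimeček (2006) and Lněnička and Matúš (2007). Boege (2021) showed that, once normality is assumed, independence and dependence statements can encode arbitrary integer polynomial equations. Studený (2005) raised the question of discrete representations of Gaussian structures, and Theorem 8 of the preprint arXiv:2612.43101 gives a structure on seven variables with no binary representation. Li (2021) defines many discrete distributions from independence, using functional dependence and alternating quantifiers over auxiliary variables.

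## 2. Notation and preliminary results.

### 2.1. *Templates and their extensions.*

Variables are indexed by finite sets of nodes and take values in standard Borel spaces. We write $ab$ for $a\cup b$. For a random vector $Z$, the operator $E_a$ is conditional expectation given $Z_a$, and $H_a$ is the Hilbert space of real, centred, square-integrable functions of $Z_a$. If $a\perp\!\!\!\perp c\mid b$, then

$$E_cf=E_cE_bf,\qquad \|E_cf\|\le\|E_bf\|\qquad(f\in H_a).\tag{2.1}$$

**DEFINITION 1.** Templates. *A template is a centred Gaussian vector $G$ whose covariance matrix $\Sigma$ is positive definite and rational. A vector $Z$ on the same nodes obeys $G$ if it satisfies every independence statement of $G$. An extension of $G$ is a template having $G$ as a margin. A property can be enforced if, for some extension, it holds for every vector that obeys this extension.*

Finitely many properties that can be enforced separately can be enforced together: take the added sets of variables to be conditionally independent given $G$. This is the usual gluing of covariance matrices; see Boege (2023). By *new noise* we mean a centred, nonsingular Gaussian vector independent of everything constructed so far.

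### 2.2. *Interactions.*

A distribution has a *positive density* if it has the same null sets as the product of its univariate marginal laws. Unless stated otherwise, densities refer to this product. Identities between functions hold almost everywhere. When we fix the value of a variable, we avoid the null sets given by Fubini's theorem.

For a function $g(z)$, let $\Delta_u g$ be its change when $z_u$ is replaced by a second value $\tilde z_u$. For a positive density,

$$u\perp\!\!\!\perp v\mid c\iff\Delta_u\Delta_v\log f_{uvc}=0.\tag{2.2}$$

If $\Delta_u\Delta_vg=0$ for all distinct $u,v\in a$, then $g$ is a sum of terms each involving at most one variable of $a$. This follows by expanding about a fixed point, as in Besag (1974). We write $g\equiv h$ if $g-h$ is a sum of functions of single variables.

A *score* of dimension $d$ is an $\mathbb R^d$-valued function of one variable whose law is equivalent to Lebesgue measure. We allow $d=0$. Suppose that

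$$\psi(z_u,z_v)\equiv\xi_u^{\mathrm T}A\,\xi_v,\tag{2.3}$$

with scores $\xi_u,\xi_v$ and an invertible matrix $A$. Then $\psi$ determines $d$, and it determines each score up to an invertible affine map. Indeed, the components of $\Delta_u\xi_u$ are a basis of the space spanned by the sections of $\Delta_u\Delta_v\psi$ at fixed $z_v,\tilde z_v$.

### 2.3. *Enforcing inequalities between conditional expectations.*

Fix a set $a$. For $b$ disjoint from $a$, write $G_b=\Pi_bG_a+e_b$, where $e_b$ is independent of $G_a$ and has covariance matrix $\Omega_b$. The information in $b$ about $a$ is $J_b=\Pi_b^{\mathrm T}\Omega_b^{-1}\Pi_b$. We write $A\succ B$ if $A-B$ is positive definite.

**LEMMA 1.** Comparison. *Let $b$ and $c$ be disjoint from $a$, with $J_b\succ J_c$. Then one can enforce $\|E_cf\|\le\|E_bf\|$ for all $f\in H_a$.*

PROOF. Choose a rational matrix $Q\succ0$ and a rational $\tau>1$ such that $J_b\succ Q^{-1}$ and $J'=(\tau^2Q)^{-1}-J_c\succ0$. Call a block $w$ a *reading* if $G_w=G_a+n_w$, with error $n_w$ independent of $G_a$. Add three readings,

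$$G_s=J_b^{-1}\Pi_b^{\mathrm T}\Omega_b^{-1}G_b+e,\qquad G_o=G_a+e',\qquad G_t=\tau^2Q\,(\Pi_c^{\mathrm T}\Omega_c^{-1}G_c+J'G_a+e''),$$

where the new noises $e,e',e''$ have covariance matrices $Q-J_b^{-1}$, $\tau Q$ and $J'$. The three errors have covariance matrices $Q$, $\tau Q$ and $\tau^2Q$, and $n_o$ is independent of the other two. By construction, $a\perp\!\!\!\perp s\mid b$. Also $a\perp\!\!\!\perp c\mid t$, because $G_c-\Pi_cG_t$ is uncorrelated with $G_a$ and $G_t$.

By (2.1), it suffices to join $s$ to $o$, and $o$ to $t$, by sequences of readings $w_0,\dots,w_m$ with $a\perp\!\!\!\perp w_{u+1}\mid w_u$. For this we need a rational positive definite matrix $\gamma$ with

$$\gamma_{00}=1,\quad\gamma_{mm}=\tau,\quad\gamma_{0m}=0,\quad\gamma_{u,u+1}=\gamma_{uu}\quad(0\le u<m).\tag{2.4}$$

Given $\gamma$, generate the inner errors from the two outer errors and new noise, so that their joint covariance matrix is $\gamma\otimes\operatorname{cov}(n_{w_0})$. Then $G_{w_{u+1}}-G_{w_u}$ is independent of $(G_a,G_{w_u})$, as required.

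To find $\gamma$, take $m\ge2$ with $\cos^m\{\pi/(2m)\}>\tau^{-1/2}$, and place unit vectors $v_0,\dots,v_m$ at equal steps on a quarter circle. Tilt each inner vector, by a common angle, towards a new orthogonal direction of its own. The vectors become linearly independent. By continuity, the angle can be chosen so that the positive numbers $c_u=\langle v_{u-1},v_u\rangle$ have product $\tau^{-1/2}$. The Gram matrix of the vectors $v_u/(c_1\cdots c_u)$ satisfies (2.4). These conditions are linear with rational coefficients, so they also have a rational positive definite solution. □

A *copy of $G_a$ with correlation $\rho$* is $\rho G_a$ plus new noise with covariance matrix $(1-\rho^2)\Sigma_{aa}$. Its information about $a$ is $\rho^2(1-\rho^2)^{-1}\Sigma_{aa}^{-1}$.

**LEMMA 2.** Comparison up to a power. *Let $\Sigma_{ab}$ have rank $|a|$, where $b$ may meet $a$, and let $c$ be disjoint from $a$. Then, for some integer $m\ge1$, one can enforce $\|E_bf\|\ge\|E_cf\|^m$ for all $f\in H_a$ with $\|f\|=1$.*

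PROOF. Add a block $\hat b$ equal to $G_b$ plus new noise. Then $J_{\hat b}\succ0$. Also $\|E_{\hat b}f\|\le\|E_bf\|$, since $a\setminus b\perp\!\!\!\perp\hat b\mid b$.

Put $w_0=a$, and let $w_u$ be a copy of $w_{u-1}$ with rational correlation $\rho_u$, where $0<\rho_1<\dots<\rho_m<\bar\rho<1$. First choose $\rho_1$ so that $J_{w_1}\succ J_c$. Then fix $\bar\rho$, and choose $m$ so large that $J_{\hat b}\succ J_{w_m}$. Apply Lemma 1 to the triples $(a,w_1,c)$, $(a,\hat b,w_m)$ and $(w_u,w_{u+1},w_{u-1})$ for $0<u<m$.

With $f_0=f$ and $f_u=E_{w_u}f_{u-1}=E_{w_u}f$, we get

$$\|f_u\|^2=\langle E_{w_{u-1}}f_u,f_{u-1}\rangle\le\|f_{u+1}\|\,\|f_{u-1}\|.$$

Hence $\|E_bf\|\ge\|f_m\|\ge\|f_1\|^m\ge\|E_cf\|^m$. □

## 3. Enforcing Gaussian dependence among four variables.

### 3.1. *The template $G^*$.*

The *core* is $D=\{0,1,2,3\}$. Its variables have unit variances, $G_1,G_2,G_3$ are independent, and each of them has correlation $2/5$ with $G_0$.

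Let $M$ consist of four blocks $D_t$, $t\in\mathbb Z/4\mathbb Z$, with $D_0=D$. Its covariance matrix is $R\otimes\Sigma_{DD}$, where $R$ is the circulant with first row $(1,\frac12,\frac14,\frac12)$. The eigenvalues of $R$ are $\frac94,\frac34,\frac34,\frac14$, and

$$D_t\perp\!\!\!\perp D_{t+2}\mid D_{t+1}\quad\text{for all }t.\tag{3.1}$$

For each $a\subset M$ and $i\in M\setminus a$, add a node $[i|a]$ with variable $G_i-E(G_i\mid G_a)$ plus new noise of unit variance. Write $[b|a]=\{[i|a]:i\in b\}$. This block is independent of $a$, and its covariance with $G_b$ is the invertible matrix $\operatorname{cov}(G_b\mid G_a)$.

Let $N$ be the set of all nodes so far. Add a copy $N'$ of $G_N$ with correlation $2/3$, and write $a'$ for the copy of $a\subset N$. We enforce four properties.

**(E1)** $\|E_{N'}f\|^2\le\frac12\|f\|^2$ for $f\in H_N$.

**(E2)** The conclusion of Lemma 2 holds with $c=N'$ whenever $a,b\subset N$ and $\Sigma_{ab}$ has rank $|a|$.

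**(E3)** If $i\in D$, $f\in H_i$ and $E_{i'}f=0$, then $E_{D\setminus i}f=0$.

**(E4)** For $f\in H_0$ and $i=1,2,3$, we have $\|E_{0'}f\|\le\|E_{123}f\|$ and $\|E_if\|\le\|E_0E_{0'}f\|$.

For (E1), add two mutually independent blocks $b,\tilde b$, each with covariance matrix $\Sigma_{NN}$ and with covariance $\frac7{10}\Sigma_{NN}$ with $G_N$. This is possible since $2(\frac7{10})^2<1$. As $\frac7{10}>\frac23$, Lemma 1 and the orthogonality of $H_b$ and $H_{\tilde b}$ give

$$2\|E_{N'}f\|^2\le\|E_bf\|^2+\|E_{\tilde b}f\|^2\le\|f\|^2.$$

Lemma 2 gives (E2) and (E3). The first part of (E4) follows from Lemma 1, since $3(\frac25)^2>(\frac23)^2$. For the second part, add a copy $w$ of $G_{0'}$ with correlation $\frac58$. As $\frac25<\frac58\cdot\frac23$ and $\frac58<\frac23$, Lemma 1 enforces

$$\|E_if\|\le\|E_wf\|=\|E_wE_{0'}f\|\le\|E_0E_{0'}f\|.$$

Call the resulting template $G^*$. For the rest of this section, $Z$ is any vector that obeys $G^*$.

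### 3.2. *Functions with linear regressions.*

The operator $S=E_NE_{N'}$ on $H_N$ is self-adjoint, with $\langle Sf,f\rangle=\|E_{N'}f\|^2$. By (E1), its spectrum lies in $[0,\frac12]$.

For $a\subset N$, the template satisfies $a\perp\!\!\!\perp N'\setminus a'\mid a'$ and $a'\perp\!\!\!\perp N\setminus a\mid a$. Hence $S$ acts on $H_a$ as $E_aE_{a'}$. In particular it leaves $H_a$ invariant, and so it commutes with $E_a$.

Let $H_a^n$ be the spectral subspace of $S$ in $H_a$ for the interval $(2^{-n-1},\frac12]$, and put $L_a=H_a^1$. Then $E_bH_a^n\subset H_b^n$ for all $a,b\subset N$. For the Gaussian template itself, $L_a$ consists of the linear functions of $G_a$.

The proof of (ii) below uses the argument by which maximal correlations tensorize (Witsenhausen, 1975).

**LEMMA 3.** Spectral subspaces. *Let $a,b\subset N$.*

(i) *If $\Sigma_{ab}$ has rank $|a|$, then $E_b$ is bounded below on $H_a^n$, and $E_aH_b^n=H_a^n$.*

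(ii) *If $\Sigma_{ab}=0$, then $S(fg)=(Sf)(Sg)$ for $f\in H_a$, $g\in H_b$. Moreover $L_{ab}=L_a\oplus L_b$, and $E_{ab}=E_a+E_b$ on $L_N$.*

PROOF. The lower bound in (i) follows from (E2). The adjoint of $E_b:H_a^n\to H_b^n$ is $E_a$, which is therefore onto.

In (ii), we have $aa'\perp\!\!\!\perp bb'$, which gives the product rule. In the decomposition $H_{ab}=H_a\oplus H_b\oplus(H_a\otimes H_b)$, the norm of $S$ on the last summand is thus at most $\frac14$. □

For disjoint $a,b,c\subset M$ and $h=[b|ac]$, the matrix $\operatorname{cov}(G_{ab},G_{ah})$ is block-triangular and invertible. Lemma 3 therefore gives

$$E_{ah}\text{ is injective on }L_{ab},\qquad L_{ab}=L_a+E_{ab}L_h.\tag{3.2}$$

**LEMMA 4.** First and second moments. *Let $a\subset M$.*

(i) $L_a=\sum_{i\in a}L_i$.

(ii) *For $U,V\in L_M$, the conditional covariance given $Z_a$ is constant.*

(iii) *Every element of $L_M$ has moments of all orders.*

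PROOF. (i) Let $i\in M\setminus a$, $U\in L_{ai}$ and $h=[i|a]$. By Lemma 3(i), there is $V\in L_i$ with $E_hV=E_hU$. Both $E_a$ and $E_h$ annihilate $U-V-E_a(U-V)$. Hence so does $E_{ah}$, and this element is zero by (3.2). Thus $L_{ai}=L_a+L_i$, and induction applies.

(ii) We may assume $E_aU=E_aV=0$. With $h=[M\setminus a\,|\,a]$, equation (3.2) gives $U=E_MU_h$ for some $U_h\in L_h$. Then

$$E_a(UV)=E_a(U_hV)=E_a(U_hE_{ah}V)=E_a(U_hE_hV).$$

This is constant because $h\perp\!\!\!\perp a$.

(iii) Suppose that all elements of $L_0$ have finite moments of order $p$, as is true for $p=2$. Every $i\in M$ is correlated with node 0 in the template. So $L_i=E_iL_0$, and the same holds for $L_i$.

Write $U\in L_0$ as $U=E_0U_1=E_0U_2$, with $U_1\in L_1$ and $U_2\in L_2$. By (ii), $U^2$ differs from $E_0(U_1U_2)$ by a constant. Since $U_1$ and $U_2$ are independent, their product has a finite moment of order $p$. Hence $U$ has a finite moment of order $2p$. Iterate, and use (i). □

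### 3.3. *Normality.*

The next induction adapts the method of conditional moments of Bryc and Plucińska (1985); see also Bryc (1995). The cycle (3.1) takes the place of an infinite sequence.

**LEMMA 5.** Gaussian residuals. *For each $a\subset D$, the residuals $U-E_aU$, $U\in L_D$, are jointly Gaussian and independent of $Z_a$.*

PROOF. We first prove an induction step. Let $n\ge3$, let $a,b,c\subset M$ be disjoint, and assume:

1. $L_b\subset E_{ab}L_c$;
2. the residuals $V-E_{ab}V$, $V\in L_c$, have constant joint moments given $Z_{ab}$ up to order $n-1$.

Let $K$ denote the joint cumulant of order $n$ given $Z_a$. We claim that $K$ vanishes on $L_b$.

The form $K$ is multilinear and vanishes when an argument lies in $L_a$. It also vanishes if, for some $e\supset a$, its arguments split into two nonempty groups, the first consisting of functions of $Z_e$ and the second having constant joint moments given $Z_e$. In that case, all moments entering $K$ factorize as they would for independent groups.

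Apply this rule with $e=ab$. As $L_{abc}=L_{ab}+L_c$, assumption 2 gives

$$K(F_1,\dots,F_{n-1},U)=K(E_{ab}F_1,\dots,E_{ab}F_{n-1},U)\tag{3.3}$$

for $F_t\in L_{abc}$ and $U\in L_b$.

Now take $h=[b|ac]$, $U_h\in L_h$ and $F=E_{abc}U_h$, so that $E_{ac}F=0$. Take $V_1,\dots,V_{n-2}\in L_c$, and split $U$ into $E_{ac}U$ and its residual. The rule with $e=ac$, together with Lemma 4(ii), gives $K(F,V_1,\dots,V_{n-2},U)=0$. By (3.3),

$$K(E_{ab}U_h,E_{ab}V_1,\dots,E_{ab}V_{n-2},U)=0.$$

The claim now follows from (3.2) and assumption 1.

Use this step for $(a,b,c)=(D_t,D_{t+1},D_{t+2})$, by induction on $n$ and simultaneously for all $t$. By (3.1), conditional moments of $L_c$ given $Z_{ab}$ equal those given $Z_b$. Assumption 1 therefore follows from Lemma 3(i). Assumption 2 follows from Lemma 4(ii) and the induction hypothesis for $t+1$. Thus all cumulants of $L_{D_{t+1}}$ given $Z_{D_t}$ vanish from order 3 on.

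Finally, use the step for $a\subset D$, $b=D\setminus a$ and $c=D_1$. Both assumptions hold for every $n$. The residuals therefore have, given $Z_a$, the moments of one fixed Gaussian distribution, and these moments determine their law. □

### 3.4. *Absence of further dependence.*

**LEMMA 6.** Sufficiency. *For $i\in D$, the variable $Z_i$ is conditionally independent of $Z_{D\setminus i}$ given the $\sigma$-field generated by $L_i$.*

PROOF. Let $\Gamma_a$ be the space of square-integrable functions measurable with respect to the $\sigma$-field generated by $L_a$. Lemma 5 gives $E_i\Gamma_D\subset\Gamma_i$. We show by induction that $H_i^n\subset\Gamma_i$ for all $i\in D$. The case $n=1$ holds by definition. Since $H_i^n=E_iH_0^n$, it suffices at each step to treat $i=0$.

Write $H_{123}=H_1\oplus H_2\oplus H_3\oplus\mathcal I$, where $\mathcal I$ is the sum of the tensor products with at least two centred factors. On these products $S$ acts factor by factor. If a product of two or three numbers in $[0,\frac12]$ exceeds $2^{-n-2}$, then each factor exceeds $2^{-n-1}$. The induction hypothesis therefore gives

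$$\mathcal I^{n+1}:=\mathcal I\cap H_{123}^{n+1}\subset\Gamma_D.$$

Hence $L_0+E_0\mathcal I^{n+1}$ is a subspace of $\Gamma_0\cap H_0^{n+1}$.

Let $f\in H_0^{n+1}$ be orthogonal to this subspace. Then $E_{123}f$ has no component in $\mathcal I$. By (E4),

$$\langle Sf,f\rangle\le\|E_{123}f\|^2=\sum_{i=1}^3\|E_if\|^2\le3\|Sf\|^2\le\tfrac34\langle Sf,f\rangle,$$

where the last step uses the orthogonality of $f$ to $L_0$. So $Sf=0$, and hence $f=0$. The subspace is thus dense in $H_0^{n+1}$, which completes the induction.

If now $f\in H_i$ is orthogonal to $\Gamma_i$, then $Sf=0$. Hence $E_{i'}f=0$, and $E_{D\setminus i}f=0$ by (E3). Equivalently, $E_iH_{D\setminus i}\subset\Gamma_i$, which is the assertion. □

**PROPOSITION 1.** The distribution of the core. *Let $Z$ obey $G^*$, and let $Z_D$ have a positive density. Then there are scores $\xi_i(Z_i)$, $i\in D$, of a common finite dimension, which have a nonsingular joint Gaussian distribution. The blocks $\Omega_{il}$ of its concentration matrix are all invertible, and*

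$$\log f_D\equiv-\sum_{i<l}\xi_i^{\mathrm T}\Omega_{il}\xi_l,\qquad \Omega_{00}=\Omega_{0m}\Omega_{lm}^{-1}\Omega_{l0}\quad\text{for distinct }l,m\in\{1,2,3\}.\tag{3.4}$$

PROOF. By Lemma 3(i), each map $E_i:L_0\to L_i$ is an isomorphism. Suppose that $L_0$ contains an infinite orthonormal sequence $U_t$, and consider $n^{-1}\sum_{t\le n}U_t\,E_1U_t$. Under the joint law its mean is bounded away from zero. Its variance is at most $2/n$, by the Gaussian formula for fourth moments and Bessel's inequality. Under the product of the marginal laws its mean is zero and its variance is at most $1/n$. The two laws would then be mutually singular. So $L_0$ has finite dimension.

Let $\xi_i$ be an orthonormal basis of $L_i$. The joint law of these vectors is Gaussian by Lemma 5, and it is nonsingular because the density is positive. By Lemma 6, $f_D$ equals the density of $(\xi_i)_{i\in D}$ relative to the product of its margins. This gives the first part of (3.4).

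Since $\xi_1,\xi_2,\xi_3$ are independent, we have $\Omega_{0l}=-\Omega_{00}\operatorname{cov}(\xi_0,\xi_l)$ and $\Omega_{lm}=\Omega_{l0}\Omega_{00}^{-1}\Omega_{0m}$. The matrices $\operatorname{cov}(\xi_0,\xi_l)$ are invertible, and the remaining claims follow. □

## 4. Marginalising and conditioning in the ternary system.

### 4.1. *Definition and first independences.*

**DEFINITION 2.** The ternary system. *Let $r\ge3$, and let $P$ be the set of nonzero vectors in $\mathbb F_3^r$ whose first nonzero coordinate is 1. Let $W_{ij}\in\{-1,0,1\}$ represent the scalar product of $i,j\in P$. The template $T_r$ is the vector $(X,Y)$ given by* (1.1).

We call $i$ a parent of $j$ if $W_{ij}\ne0$. A set $B\subset P$ is *free* if it is linearly independent. The *pattern* of $j$ on $B$ is the vector $w_j=(W_{ij})_{i\in B}$, taken up to sign. Solving linear equations over $\mathbb F_3$ shows that

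$$\text{each nonzero pattern on a free set }B\text{ occurs for exactly }3^{r-|B|}\text{ points }j.\tag{4.1}$$

Any two points are free, so $W^2=qI$ with $q=3^{r-1}$; this is a classical construction of weighing matrices. Thus $\operatorname{cov}(Y)=(q+1)I$. As $W$ is symmetric, the vectors $X$ and $Y/\sqrt{q+1}$ are exchangeable. *The independence structure of $T_r$ is therefore unchanged when $X$ and $Y$ are interchanged.*

The *context* $(B,C)$ is the conditioning on $X_{P\setminus B}$ and $Y_C$, with the remaining $Y_j$ marginalised over. In this context, $X_B$ has concentration matrix

$$K=I+\sum_{j\in C}w_jw_j^{\mathrm T},\tag{4.2}$$

and $Y_j$, $j\in C$, enters its conditional mean with coefficient vector $K^{-1}w_j$.

**EXAMPLE 1.** Two cancellations. *Let $i$ be a parent of $j$. Choose further parents $l,m$ so that $B=\{i,l,m\}$ is free. After changing signs of $X_i,X_l,X_m$, the pattern of $j$ is $(1,1,1)$. Choose $c,c'$ with patterns $(1,1,0)$ and $(1,0,1)$. For $C=\{j,c,c'\}$,*

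$$K=\begin{pmatrix}4&2&2\\2&3&1\\2&1&3\end{pmatrix},\qquad K^{-1}\begin{pmatrix}1\\1\\1\end{pmatrix}=\frac14\begin{pmatrix}0\\1\\1\end{pmatrix},\qquad K_{lm}-\frac{K_{li}K_{im}}{K_{ii}}=0.$$

*Hence $T_r$ satisfies*

$$X_i\perp\!\!\!\perp Y_j\mid Y_c,Y_{c'},X_{P\setminus B},\qquad X_l\perp\!\!\!\perp X_m\mid Y_j,Y_c,Y_{c'},X_{P\setminus B}.\tag{4.3}$$

### 4.2. *Obtaining an arbitrary template.*

**LEMMA 7.** Ternary representation. *Let $K_0$ be a rational positive definite matrix on a node set $V$. There are a set $B\supset V$, an integer $\lambda>0$ and a finite list of nonzero vectors $s\in\{-1,0,1\}^B$, containing every coordinate vector, such that the Schur complement of $I+\sum ss^{\mathrm T}$ on $V$ is $\lambda K_0$. The integer $\lambda$ can be taken divisible by any given positive integer.*

PROOF. For small rational $\delta>0$, a triangular decomposition gives

$$x^{\mathrm T}K_0x=\delta|x|^2+\sum_w c_w(w\cdot x)^2,$$

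with rational $c_w>0$ and finitely many nonzero integer vectors $w$. For each $w$, write $w\cdot x=z_1+\dots+z_m$, where each $z_t$ is a coordinate of $x$ or its negative. Introduce new variables $h_1,\dots,h_m$. For rational $0<\epsilon<1$,

$$\min_h\Big[\sum_t\{(1-\epsilon)(h_t-z_t)^2+\epsilon h_t^2\}+\Big(\sum_th_t\Big)^2\Big]=\frac{(1-\epsilon)^2}{m+1}(w\cdot x)^2+\epsilon(1-\epsilon)\sum_tz_t^2.$$

Multiply the form in brackets by $c_w(m+1)/(1-\epsilon)^2$ and add over $w$, using separate new variables for each $w$. For small $\epsilon$, the last terms contribute less than $\delta$ to the coefficient of each $x_i^2$. Add the missing positive multiples of the $x_i^2$.

We now have a positive rational combination of squares of ternary linear forms. It contains the square of every single variable, and its minimum over the new variables is $x^{\mathrm T}K_0x$. Multiply by $\lambda$ so that all weights become integers of at least 2. Separating one square of each variable gives the term $I$. □

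**COROLLARY 1.** Contexts that contain $G^*$. *There is an integer $r_0\ge7$ with the following property. Let $r\ge r_0$, and identify $D$ with any ordered free quadruple in $P$. Then there is a context $(B,C)$, with $B\supset D$ free, such that:*

(i) *in this context, a subvector of $X_B$ has covariance matrix proportional to that of $G^*$, with $X_D$ as its core;*

(ii) *the concentration matrix $\kappa$ of $X_D$ in this context has integer entries, and each nonzero pattern on $B$ occurs for at least $\max|\kappa_{il}|$ points outside $C$.*

*If node 0 is the only parent of a given $j$ in $D$, one can arrange that $j\in C$ and that node 0 is its only parent in $B$.*

PROOF. Apply Lemma 7 to the concentration matrix of $G^*$, choosing $\lambda$ so that $\kappa=\lambda\Sigma_{DD}^{-1}$ is an integer matrix. Take $r_0\ge7$ so large that $3^{r_0-|B|}$ exceeds the length of the list plus $\max|\kappa_{il}|$. Extend $D$ to a free set of size $|B|$. By (4.1), we can choose distinct points $C$ with the listed patterns. Then (4.2) gives (i), and (ii) follows from the choice of $r_0$.

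For the last claim, choose the added points of $B$ in the hyperplane orthogonal to $j$. The pattern of $j$ is then a coordinate vector, which is on the list. □

All entries of $\kappa$ are nonzero, and $\kappa_{00}=\kappa_{0m}\kappa_{l0}/\kappa_{lm}$ for distinct $l,m\in\{1,2,3\}$.

## 5. The distributions that obey the ternary system.

From now on $r\ge r_0$, and $(X,Y)$ denotes *any* random vector that has a positive density $f$ and obeys $T_r$. Differences $\Delta_i,\Delta_l$ refer to components of $x$, and $\Delta_j$ refers to $y_j$.

### 5.1. *The interactions.*

The $X_i$ are independent, and the $Y_j$ are independent given $X$. With $\ell_j=\log f(y_j\mid x)$, we therefore have

$$\log f(x,y_C)=\sum_{j\in C}\ell_j\qquad(C\subset P).\tag{5.1}$$

The function $\ell_j$ involves only $y_j$ and the parents of $j$.

**LEMMA 8.** Shared pair interactions. *There are functions $g_{ij}$ and $\psi_{il}$ such that, with sums over parents of $j$,*

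$$\ell_j=\sum_ig_{ij}(x_i,y_j)-\sum_{i<l}W_{ij}W_{lj}\,\psi_{il}(x_i,x_l).\tag{5.2}$$

PROOF. Fix $i\ne l$. By (4.1), the product $W_{ij}W_{lj}$ takes both values $1$ and $-1$. If $j$ and $c$ give opposite values, then (4.2) shows that $X_i\perp\!\!\!\perp X_l\mid X_{P\setminus\{i,l\}},Y_j,Y_c$. Thus $\Delta_i\Delta_l(\ell_j+\ell_c)=0$. It follows that there is one function $Q_{il}$, not involving $y$, with

$$\Delta_i\Delta_l\ell_j=-W_{ij}W_{lj}Q_{il}\quad\text{for all }j.$$

For any third point $m$, some $j$ has $i$ and $l$ but not $m$ as parents, because the hyperplane orthogonal to $m$ is not a union of two proper subspaces. So $Q_{il}$ does not involve $x_m$.

Fixing the other variables in one $\ell_j$ now gives a function $\psi_{il}$ with $\Delta_i\Delta_l\psi_{il}=Q_{il}$. All mixed differences in $x$ of $\ell_j+\sum_{i<l}W_{ij}W_{lj}\psi_{il}$ vanish, which gives (5.2). □

**LEMMA 9.** Common scores. *There are scores $\xi_i(X_i)$, $i\in P$, of one dimension $d$, such that $\psi_{il}\equiv\xi_i\cdot\xi_l$ for all $i\ne l$. In each context of Corollary 1, for almost every value of the conditioning variables, $(\xi_i)_{i\in D}$ is nonsingular Gaussian with concentration block $\Omega_{00}=\kappa_{00}I$.*

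PROOF. Take a context from Corollary 1. Each independence statement of $G^*$ becomes one of $T_r$ when the context is added to its conditioning set. So, for almost every value of the context, the conditional law of the subvector obeys $G^*$. Proposition 1 then applies to the conditional density $\tilde f$ of $X_D$.

For distinct $i,l\in D$, choose $|\kappa_{il}|$ points outside $C$ whose pattern on $B$ is $e_i-\operatorname{sign}(\kappa_{il})e_l$. In $T_r$, conditioning also on their responses changes the entry $\kappa_{il}$ to zero. It thus makes $X_i$ and $X_l$ independent given the rest of $X_D$.

For our distribution, this further conditioning multiplies $\tilde f$ by the factors $\exp\ell_c$ and a normalising constant. Within $B$, these factors involve only $x_i$ and $x_l$. By (2.2) and (5.2),

$$\Delta_i\Delta_l\log\tilde f=-\kappa_{il}\,\Delta_i\Delta_l\psi_{il}.\tag{5.3}$$

By (3.4), each $\psi_{il}$ therefore has a representation (2.3). Within a free quadruple, the same score of $X_i$ serves for all three pairs containing $i$. Two pairs $\{i,l\}$ and $\{i,m\}$ either lie in a free quadruple, or they can be linked through a pair $\{i,p\}$ with $p$ outside their span. Uniqueness in (2.3) thus gives one dimension $d$ and one score $\xi_i$ for each point, with

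$$\psi_{il}\equiv\xi_i^{\mathrm T}A_{il}\xi_l,\qquad A_{li}=A_{il}^{\mathrm T}\text{ invertible}.$$

It also shows that the scores of Proposition 1 are affine images of these fixed scores, whatever the value of the context.

In each context, $(\xi_i)_{i\in D}$ is therefore Gaussian. By (5.3), its off-diagonal concentration blocks are $\kappa_{il}A_{il}$. By (3.4), $\Omega_{00}=\kappa_{00}A_{0m}A_{lm}^{-1}A_{l0}$.

Hence, for each free triple, the matrix $A_{im}A_{lm}^{-1}A_{li}$ is symmetric and positive definite. It does not change when $l$ or $m$ is replaced within a free quadruple. Since $r\ge7$, any two choices of $(l,m)$ can be changed in this way into a common pair. So the matrix depends only on $i$, and a linear change of $\xi_i$ makes it the identity.

Now $A_{lm}=A_{li}A_{im}$ for every free triple. Together with $A_{li}=A_{lm}A_{mi}$, this shows that all $A_{im}$ are orthogonal. For three distinct points that are not free, take $p$ outside their span. Then

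$$A_{li}A_{im}=A_{lp}A_{pi}A_{ip}A_{pm}=A_{lm}.$$

Fix a point $o$, and replace $\xi_i$ by $A_{oi}\xi_i$ for $i\ne o$. All $A_{il}$ then become $I$. □

We absorb functions of single variables into the $g_{ij}$, so that (5.2) holds with $\psi_{il}=\xi_i\cdot\xi_l$.

**LEMMA 10.** Linearity in the scores. *If $i$ is a parent of $j$, then $g_{ij}\equiv\xi_i\cdot b_{ij}(y_j)$ for some $\mathbb R^d$-valued function $b_{ij}$.*

PROOF. Take $l,m,c,c'$ from Example 1, and integrate $\exp(\ell_j+\ell_c+\ell_{c'})$ over $x_l$ and $x_m$. The logarithm of the result is $g_{ij}+g_{ic}+g_{ic'}$ plus a function in which $x_i$ occurs only through $\xi_i$. By the first statement in (4.3), $\Delta_i\Delta_j$ annihilates this logarithm. Fixing the other variables gives $g_{ij}\equiv\tilde g(\xi_i,y_j)$ for some function $\tilde g$.

Next take a context from Corollary 1 in which $i$ is node 0, $j\in C$, and $i$ is the only parent of $j$ in $B$. Changing $y_j$ to $\tilde y_j$ multiplies the conditional density of $X_D$ by a constant times

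$$\exp\{\tilde g(\xi_i,\tilde y_j)-\tilde g(\xi_i,y_j)\}.$$

This factor is a function of the scores, so it is also the ratio of their two Gaussian densities. By Lemma 9, both densities have the same block $\Omega_{00}$. The exponent is therefore affine in $\xi_i$. □

### 5.2. *The joint distribution.*

Let $\varphi$ be the density of $T_r$ relative to the product of its univariate margins.

**THEOREM 1.** The ternary system is determined by its independences. *Let $r\ge r_0$, and let $(X,Y)$ have a positive density $f$ on a product of standard Borel spaces. Then $(X,Y)$ satisfies all independence statements of $T_r$ if and only if there are an integer $d\ge0$ and $\mathbb R^d$-valued functions $\xi_i(X_i)$, $\eta_j(Y_j)$ such that:*

(i) *the coordinate arrays $(\xi^t,\eta^t)$, $t=1,\dots,d$, are independent, each with the distribution of $T_r$;*

(ii) $f=\prod_{t=1}^d\varphi(\xi^t,\eta^t)$.

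*For $d=0$, all variables are mutually independent. For $d\ge1$, the independence structure is exactly that of $T_r$.*

PROOF. Suppose that $(X,Y)$ obeys $T_r$. Lemmas 8 to 10 also hold with $X$ and $Y$ interchanged. They give scores $\eta_j(Y_j)$ of some dimension $d'$ and functions $a_{ij}(x_i)$ with

$$\Delta_i\xi_i\cdot\Delta_jb_{ij}=\Delta_i\Delta_j\log f=\Delta_ia_{ij}\cdot\Delta_j\eta_j.$$

Fixing $d$ linearly independent values of $\Delta_i\xi_i$ shows that $b_{ij}$ is affine in $\eta_j$. Thus $g_{ij}\equiv\xi_i^{\mathrm T}C_{ij}\eta_j$ for a $d\times d'$ matrix $C_{ij}$.

The law of $Y_j$ given $X$ is now of the form $\exp\{\theta\cdot\eta_j-\Psi(\theta)\}\,\nu_j(dy_j)$, with $\theta=\sum_iC_{ij}^{\mathrm T}\xi_i$ and a fixed measure $\nu_j$. By (5.2),

$$\Psi\Big(\sum_iC_{ij}^{\mathrm T}\xi_i\Big)\equiv\sum_{i<l}W_{ij}W_{lj}\,\xi_i\cdot\xi_l.$$

The log-Laplace transform $\Psi$ is finite on a dense subset of the subspace of possible values of $\theta$. By convexity it is finite on that whole subspace, and hence smooth there. Differentiating in $\xi_i$ and $\xi_l$ gives, for distinct parents,

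$$C_{ij}\,\Psi''(\theta)\,C_{lj}^{\mathrm T}=W_{ij}W_{lj}I_d,\tag{5.4}$$

where the Hessian is taken on that subspace. Hence $d\le d'$, and by symmetry $d=d'$. All $C_{ij}$ are then invertible, and $\Psi''$ is constant.

Each $j$ has at least three parents, so (5.4) also shows that $W_{ij}C_{ij}$ is the same for all its parents $i$. After an affine change of $\eta_j$, we obtain

$$f(y_j\mid x)=h_j(y_j)\exp\{\mu_j\cdot\eta_j-\tfrac12|\mu_j|^2\},\qquad\mu_j=\sum_iW_{ij}\xi_i,\tag{5.5}$$

and $\eta_j$ given $X$ is Gaussian with mean $\mu_j$ and covariance matrix $I$.

By the same argument with $X$ and $Y$ interchanged, $\xi_i$ is Gaussian given $Y$. Since $\sum_j|\mu_j|^2=q\sum_i|\xi_i|^2$, equation (5.5) shows that the marginal density of $\xi_i$ differs from this conditional density by the exponential of a quadratic. So $\xi_i$ is Gaussian, with covariance matrix $\Lambda_i$, say. Centre the $\xi_i$, and shift the $\eta_j$ accordingly.

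In the context of Example 1, the concentration blocks of $(\xi_i,\xi_l,\xi_m)$ are, after the sign changes made there,

$$\Omega_{ii}=\Lambda_i^{-1}+3I,\qquad\Omega_{il}=\Omega_{im}=2I,\qquad\Omega_{lm}=I.$$

The second statement in (4.3) gives $I=4(\Lambda_i^{-1}+3I)^{-1}$, so that $\Lambda_i=I$. This proves (i).

Integrating (5.5) over $x$ gives 1, which shows that $h_j$ is a function of $\eta_j$. Thus $f$ is a function of the scores. It therefore equals their density relative to the product of their margins, which is (ii).

Conversely, under (i) and (ii), every marginal density is the product of the corresponding marginal densities of the $d$ copies. So all independence statements of $T_r$ hold. If $d\ge1$, then (2.2) shows that no further statement $u\perp\!\!\!\perp v\mid c$ holds. For a Gaussian vector, $a\perp\!\!\!\perp b\mid c$ is equivalent to these statements for all $u\in a$ and $v\in b$. The two structures therefore coincide. □

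In particular, if the law of a single variable has an atom, then $d=0$ and all variables are independent.

**COROLLARY 2.** Real variables. *Let $r\ge r_0$. Suppose that real variables $(X,Y)$ obey $T_r$, have an everywhere positive, continuously differentiable Lebesgue density, and are not mutually independent. Then strictly monotone transformations of the single variables give them the distribution of $T_r$.*

PROOF. Here $d\ge1$, and $\Delta_i\Delta_j\log f=W_{ij}\,\Delta_i\xi_i\cdot\Delta_j\eta_j$. The left side is the same for the Lebesgue density. Take $j$ with $W_{ij}\ne0$. Fixing $d$ linearly independent values of $\Delta_j\eta_j$, and fixing the other variables, shows that $\xi_i$ has a continuously differentiable version. The image of such a curve is a Lebesgue null set if $d\ge2$. Hence $d=1$.

The marginal density of $X_i$ is locally bounded away from zero. If $\xi_i'$ vanished at a point, an interval of length $\delta$ around that point would be mapped into one of length $o(\delta)$. This contradicts the boundedness of the Gaussian density. So $\xi_i$ is strictly monotone, and the same argument applies to $\eta_j$. □

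### 5.3. *Systems with free coefficients.*

The ternary system can fix the scales of further variables whose regression coefficients are left free.

**THEOREM 2.** The Gaussian family from one list of statements. *For each $p\ge1$, there are a finite set $V\supset\{1,\dots,p\}$, a list $\mathcal L$ of independence statements on $V$, and disjoint sets $a,b\subset V$ with the following properties.*

(i) *Let $Z$ have an everywhere positive, continuously differentiable density on $\mathbb R^V$. If $Z$ satisfies $\mathcal L$ and $Z_a$ is not independent of $Z_b$, then strictly monotone transformations of the single variables make the whole of $Z$ nonsingular Gaussian.*

(ii) *Every nonsingular Gaussian distribution on $\mathbb R^p$ is the margin on $\{1,\dots,p\}$ of a vector $Z$ as in* (i).

PROOF. Take $r\ge\max(r_0,2p+2)$ and a free set of points $o_1,\dots,o_p,v_1,\dots,v_p$. For a real $p\times p$ matrix $\Theta$, add to $T_r$ the responses

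$$U_t=X_{o_t}+\sum_s\theta_{ts}X_{v_s}+e_t,\qquad U_{ts}=X_{v_s}-\theta_{ts}X_{o_t}+e_{ts},\tag{5.6}$$

with independent standard Gaussian residuals. The first variable on the right of each equation is its *leading parent*.

Let $\mathcal L$ consist of the independence statements that hold for every $\Theta$. Let $a$ and $b$ index $X$ and $Y$, and let $1,\dots,p$ index $U_1,\dots,U_p$. The covariance matrix of $(U_t)$ is $2I+\Theta\Theta^{\mathrm T}$. Every positive definite matrix has a multiple of this form, so changes of scale and location give (ii).

For (i), note that each added response is independent of all other variables given its parents. In particular, the interactions of $x_i$ with $y_j$ are the same in the joint density and in that of $(X,Y)$. Theorem 1 and the proof of Corollary 2 therefore apply, and we may assume that $(X,Y)$ is $T_r$ itself.

Let $U$ be an added response with leading parent $i$. Choose $l,m$, not parents of $U$, so that $B=\{i,l,m\}$ is free. Choose four points $C$ with patterns $(1,1,1)$, $(1,1,0)$, $(1,1,0)$ and $(1,0,1)$. In the Gaussian system (5.6), given $U$ and this context,

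$$K_{ii}=6,\qquad K_{il}=3,\qquad K_{im}=2,\qquad K_{lm}=1.$$

Hence $X_l\perp\!\!\!\perp X_m\mid U,Y_C,X_{P\setminus B}$ belongs to $\mathcal L$.

For the given distribution, put

$$\Psi(z)=\log\int\exp(zx_i-\tfrac52x_i^2)\,f(u\mid x)\,dx_i.$$

The statement just found says that $\Psi(z_0-3x_l-2x_m)-x_lx_m$ is additive in $x_l$ and $x_m$, where $z_0$ depends only on the context. So $\Psi''=\frac16$. Uniqueness of Laplace transforms gives

$$f(u\mid x)=\exp\{-\tfrac12x_i^2+\beta x_i+\alpha\},\tag{5.7}$$

where $\alpha$ and $\beta$ are functions of $u$ and of the other parents.

Write $\beta_t$ and $\beta_{ts}$ for the functions $\beta$ of $U_t$ and $U_{ts}$. In (5.6), the variables $X_{o_t}$ and $X_{v_s}$ are independent given $U_t$, $U_{ts}$ and the rest of $X$, because $\theta_{ts}$ and $-\theta_{ts}$ cancel. By (2.2) and (5.7),

$$\frac{\Delta_{v_s}\beta_t}{\Delta x_{v_s}}=-\frac{\Delta_{o_t}\beta_{ts}}{\Delta x_{o_t}}.$$

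The two sides have no variable in common, so they equal a constant, $-\vartheta_{ts}$ say. Therefore

$$\beta_t=\zeta_t(u_t)-\sum_s\vartheta_{ts}x_{v_s},\qquad\beta_{ts}=\zeta_{ts}(u_{ts})+\vartheta_{ts}x_{o_t}.$$

Now (5.7) integrates to one for almost every $x_i$. Uniqueness of Laplace transforms shows that $\beta$, given $X$, is Gaussian with mean $x_i$ and variance 1. The added responses and $Y$ are mutually independent given $X$. Hence $\zeta_t(U_t)$ and $\zeta_{ts}(U_{ts})$ satisfy (5.6) with coefficients $\vartheta_{ts}$.

Finally, the interaction of each added response with its leading parent is $\Delta\zeta\,\Delta x_i$. As in Corollary 2, each $\zeta$ therefore has a continuously differentiable version, and this version is strictly monotone. □

One may add to $\mathcal L$ the defining independences of any parent graph on $\{1,\dots,p\}$. Up to monotone transformations, the margins in Theorem 2 are then exactly the nonsingular Gaussian distributions that are Markov for that graph.

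## 6. Discussion.

The independences that a summary graph shows hold for all parameter values, and they carry over from linear systems to densities of any form. Independences due to cancellation behave differently. For the ternary systems with $r\ge r_0$, and among positive densities, they imply linear regressions, constant residual variances, Gaussian residuals and the values of the coefficients.

Cancellation on a large scale is necessary for this. If some pair $u,v$ were dependent under every conditioning set, then any bivariate distribution for that pair, with all other variables independent, would satisfy every statement of the structure. So each arrow must be cancelled under some conditioning set, as it is in (4.3).

Wermuth (2011) points out that independences restrict parameter values: two independent variables cannot both be highly correlated with a third. Property (E1) is this restriction applied to arbitrary functions. It gives the spectral gap that separates the linear functions from all others.

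The integer $r_0$ produced by the proof is very large, and we have not estimated it. The least number of variables for which a result like Theorem 1 holds remains open. Positivity is used in Proposition 1 and in Section 5, and we do not know the general solution without it. We also prove no stability result for distributions that satisfy the statements only approximately.
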